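# On the exact coefficient threshold for generalized equilibria systems and bilevel VIPs constrained by them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let GEPS stand for a system of two generalized equilibrium problems in a real Hilbert space, with $\rho_i$-inverse-strongly monotone mappings and coefficients $\eta_i$. Such systems are usually studied for $\eta_i<2\rho_i$. We prove that the exact range of tractability is $\eta_1/\rho_1+\eta_2/\rho_2\le4$. In this range the GEPS is the fixed point problem of an explicit nonexpansive mapping on a product space. For consistent problems this gives strong convergence with residual $O(1/n)$, and a strongly convergent rule for bilevel problems with a strongly monotone Lipschitzian upper level. For any coefficients outside the range, every Lipschitzian variational inequality on a bounded closed convex set embeds into a GEPS with zero bifunctions. In infinite dimensions, no deterministic evaluation-based method then converges on all uniquely solvable systems. For rational affine systems on polytopes, the same threshold separates polynomial time from PPAD-hardness. The convergence and embedding results extend to any number of equations coupled by an irreducible real matrix, with nonzero bifunctions allowed when the matrix is not stochastic.

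2020 *Mathematics Subject Classification*. 47H05; 47H09; 47J25; 65K15; 68Q17.

*Keywords*. Generalized equilibria system; Bilevel variational inequality; Sharp threshold; Nonexpansive lifting; PPAD-hardness.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $P_C$ is its metric projection. We write $\mathrm{Fix}(T)$ for the fixed point set of $T$, and $\to$, $\rightharpoonup$ for strong and weak convergence. The solution set of the variational inequality problem (VIP) for a mapping $A$ is
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,z-x\rangle\ge0\ \ \forall z\in C\}.$$

Let $\Theta_1,\Theta_2$ be monotone bifunctions on $C$, let $B_i$ be $\rho_i$-inverse-strongly monotone ($\rho_i$-ism), and let $\eta_i>0$. The generalized equilibrium problems system (GEPS) of Ceng and Yao [6] asks for $x_1,x_2\in C$ with
$$\begin{cases}\Theta_1(x_1,z)+\langle B_1x_2,z-x_1\rangle+\frac1{\eta_1}\langle x_1-x_2,z-x_1\rangle\ge0&\forall z\in C,\\ \Theta_2(x_2,z)+\langle B_2x_1,z-x_2\rangle+\frac1{\eta_2}\langle x_2-x_1,z-x_2\rangle\ge0&\forall z\in C.\end{cases}\tag{1.1}$$
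The case $\Theta_i=0$ is the general system of variational inequalities of Ceng, Wang and Yao [5]. If $T_i$ is the resolvent of $\eta_i\Theta_i$, the first components of the solutions are the fixed points of
$$G=T_1(I-\eta_1B_1)T_2(I-\eta_2B_2).$$

Recently, Ceng, Adamu, Shehu and Zhao [4] solved a strongly monotone VIP over the intersection of $\mathrm{Fix}(G)$ with the solution sets of a pseudomonotone VIP and of a split common fixed point problem (SCFPP). Their rule treats the GEPS by the implicit step
$$p_n=\lambda_nw_n+(1-\lambda_n)Gp_n.\tag{1.2}$$
As in [5, 6], they require $a_i:=\eta_i/\rho_i<2$, which makes $G$ nonexpansive.

This requirement restricts the problem itself, because the solutions depend on the $\eta_i$. For example, $C=\mathbf R$, $\Theta_i=0$, $B_1=I$ and $B_2\equiv1$ give $x_2=-\eta_2/\eta_1$. On the other hand, (1.2) is a resolvent of $I-G$ and makes sense for some $G$ that are not nonexpansive. This raises the question: *for which coefficients can the GEPS, and the bilevel problem built on it, be solved by any method at all?*

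The best partial answer we know comes from the calculus of conically averaged mappings of Bartz, Dao and Phan [3] and Giselsson and Moursi [9]. Applied to $G$, it shows that a suitable relaxation of $G$ is nonexpansive when $a_1,a_2<4$ and $(4-a_1)(4-a_2)>4$. In the other direction, general VIPs are known to be computationally hard [7, 11]. We know of no hardness result for (1.1), whose ingredients are all monotone.

We show that the answer is
$$a_1+a_2\le4.\tag{1.3}$$

More generally, fix $m\ge2$ and an irreducible real $m\times m$ matrix $W=(w_{ij})$. We seek $x\in C^m$ such that, with $y_i=\sum_jw_{ij}x_j$,
$$\Theta_i(x_i,z)+\langle B_iy_i,z-x_i\rangle+\tfrac1{\eta_i}\langle x_i-y_i,z-x_i\rangle\ge0\qquad\forall z\in C,\quad i=1,\dots,m.\tag{1.4}$$
This covers (1.1), longer cycles, and systems coupled through convex combinations as in [19]. One linear matrix inequality divides the pairs $(W,a)$ into *subcritical* and *supercritical* ones. For (1.1) it reduces to (1.3).

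- In the subcritical case, solution sets are convex, and they are nonempty when $C$ is bounded. On solvable systems an explicit method converges strongly with residual $O(1/n)$ (Theorem 3.1). The bilevel problem of [4] can be solved throughout (1.3), under the remaining hypotheses of [4] (Theorem 3.2).
- In the supercritical case, (1.4) contains every Lipschitzian VIP on a bounded closed convex set (Theorem 3.3). Convexity fails already in finite dimensions. Existence, uniform complexity bounds and deterministic convergent methods are all lost in infinite dimensions (Theorem 3.4).
- For rational coefficients and rational stochastic $W$, affine systems on polytopes are solvable in polynomial time in the first case and are PPAD-hard in the second (Theorem 4.1).

Section 2 collects the tools and Section 3 proves the dichotomy. Section 4 treats affine systems and shows that the rule of [4] can diverge under (1.3). Section 5 concludes.

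## 2. Preliminaries

All bifunctions $\Theta:C\times C\to\mathbf R$ satisfy the usual hypotheses, for all $x,z,v\in C$:

(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,z)+\Theta(z,x)\le0$;

(H3) $\limsup_{t\downarrow0}\Theta((1-t)x+tv,z)\le\Theta(x,z)$;

(H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** [8]. For each $s\in\mathcal H$ there is a unique $x=Ts\in C$ with $\Theta(x,z)+\langle x-s,z-x\rangle\ge0$ for all $z\in C$. The resolvent $T$ is firmly nonexpansive, so $2T-I$ is nonexpansive. Moreover, $\mathrm{Fix}(T)=\{x\in C:\Theta(x,\cdot)\ge0\}$, and this set is closed and convex.

**Lemma 2.2** [10]. A nonexpansive self-mapping of a nonempty bounded closed convex subset of $\mathcal H$ has a fixed point. If $S$ is nonexpansive on $\mathcal H$, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $z=Sz$.

**Lemma 2.3** [13, 20]. Let $S$ be nonexpansive on a Hilbert space, with a fixed point $z^*$, and let $z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}Sz_n$. Then $z_n$ converges strongly to a fixed point, and $\|z_n-Sz_n\|\le2\|z_0-z^*\|/(n+1)$.

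**Lemma 2.4** [21]. Let $\Lambda_n\ge0$ and $\Lambda_{n+1}\le(1-\tau_n)\Lambda_n+\tau_nt_n$, where $\tau_n\in[0,1]$, $\sum\tau_n=\infty$ and $\limsup t_n\le0$. Then $\Lambda_n\to0$.

**Lemma 2.5** [14]. The closed unit ball of $\ell^2$ has a Lipschitzian self-mapping $h$ with $\inf_\xi\|\xi-h\xi\|>0$.

Fix $W$, $\rho_i$ and $\eta_i$. An *instance* of (1.4) consists of $\mathcal H$, $C$, bifunctions $\Theta_i$, and mappings $B_i:\mathcal H\to\mathcal H$ satisfying $\langle B_ix-B_iz,x-z\rangle\ge\rho_i\|B_ix-B_iz\|^2$. The last condition holds exactly when $N_i:=I-2\rho_iB_i$ is nonexpansive. Put
$$r_i=a_i/2,\qquad c_i=1-r_i,\qquad\text{so that}\qquad I-\eta_iB_i=c_iI+r_iN_i.$$

We give $\mathcal H^m$ the norm $\|x\|=\max_i\|x_i\|$. With $T_i$ the resolvent of $\eta_i\Theta_i$, define
$$(\mathcal Sx)_i=T_i(I-\eta_iB_i)(Wx)_i,\qquad\mathrm{res}(x)=\|x-\mathcal Sx\|.$$
The solution set of (1.4) is $\mathrm{Sol}=\mathrm{Fix}(\mathcal S)$. The Lipschitz constant of $\mathcal S$ is bounded in terms of $(W,a)$.

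A *method* is a procedure that knows all the data except the $B_i$, and learns about these by evaluating them at points of its choice. The letter $K$ denotes constants that may change from line to line. A matrix is *stochastic* if it is nonnegative with row sums one.

For a Hilbert space $X$, $u\in\mathbf R^\ell$, $\xi\in X$ and $Z\in X^\ell$, write
$$u\otimes\xi=(u^1\xi,\dots,u^\ell\xi),\qquad u\cdot Z=\sum_lu^lZ_l.$$
Here $X^\ell$ carries its Hilbert norm. An $\ell\times\ell$ matrix acts on $X^\ell$ without increase of its operator norm.

## 3. Main Results

**Definition 3.1.** The pair $(W,a)$ is *subcritical* if there are $d_i,e_i>0$ such that, for all $x,z\in\mathbf R^m$ and $y=Wx$,
$$Q(x,z):=\sum_{i=1}^m\Big[4d_i\langle x_i,x_i-c_iy_i-r_iz_i\rangle+e_i\big(\|z_i\|^2-\|y_i\|^2\big)\Big]\ge0.\tag{3.1}$$
Otherwise it is *supercritical*.

By expansion in an orthonormal basis, (3.1) extends to $x,z\in\mathcal H^m$.

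Call vectors $u_1,\dots,u_m$ of a Euclidean space, not all zero, an *expanding family* if, with $v_i=\sum_jw_{ij}u_j$,
$$\|u_i\|^2<c_i\langle u_i,v_i\rangle+r_i\|u_i\|\|v_i\|\qquad\text{whenever }u_i\ne0.\tag{3.2}$$
The next lemma uses a separation argument familiar from diagonal stability [2] and robust control [18].

**Lemma 3.1.** The pair $(W,a)$ is supercritical if and only if it has an expanding family.

**Proof.** Given an expanding family, put $z_i=\|v_i\|u_i/\|u_i\|$ if $u_i\ne0$, and $z_i=0$ otherwise. Then $Q(u,z)<0$ for all positive weights.

Conversely, suppose that there is no expanding family. Consider the vectors
$$\big(\langle x_i,x_i-c_iy_i-r_iz_i\rangle,\ \|z_i\|^2-\|y_i\|^2\big)_{i\le m}\in\mathbf R^{2m},$$
where $x,z\in(\mathbf R^\ell)^m$, $y=Wx$, and $\ell$ is arbitrary. Scaling and direct sums show that they form a convex cone. This cone misses the open negative orthant, since otherwise $x$ would be expanding. Separation gives weights $d_i,e_i\ge0$, not all zero, satisfying (3.1).

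If $d_i>0$, then $e_i>0$: otherwise take $x_i=1$ and let $z_i\to+\infty$. In particular, some $e_i$ is positive.

If $d_j=0$, then taking the $j$th unit vector for $x$ and $z=0$ gives $\sum_ie_iw_{ij}^2\le0$. Thus $e_i>0$ and $w_{ij}\ne0$ imply $d_j>0$, and hence $e_j>0$. By irreducibility, all weights are positive. ∎

**Lemma 3.2.** Let $W$ be stochastic, with stationary distribution $\pi$. Then $(W,a)$ is subcritical if and only if
$$Q_0(\theta):=\sum_i\pi_i\Big(\theta_i\omega_i-\frac{a_i}4\omega_i^2\Big)\ge0\qquad\forall\theta\in\mathbf R^m,\quad\omega:=\theta-W\theta.\tag{3.3}$$
In that case one may take $d_i=\pi_i$ and $e_i=a_i\pi_i$.

**Proof.** With these weights, $Q(x,z)=4Q_0(x)+\sum_ia_i\pi_i(z_i-x_i)^2$. So (3.3) is sufficient.

Suppose that $Q_0(\theta)<0$. The range of $I-W$ is $\pi^\perp$, so there is $\psi\in\mathbf R^m$ with
$$(\psi-W\psi)_i+\theta_i\omega_i-\tfrac{a_i}4\omega_i^2=Q_0(\theta)\qquad\text{for all }i.$$
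For small $\epsilon>0$ put
$$u_i=(1+\epsilon^2\psi_i,\ \epsilon\theta_i)\in\mathbf R^2.\tag{3.4}$$
Then $\det(u_i,v_i)=-\epsilon\omega_i+O(\epsilon^3)$, and
$$\langle u_i,u_i-v_i\rangle=\epsilon^2\big[(\psi-W\psi)_i+\theta_i\omega_i\big]+O(\epsilon^4),$$
$$\|u_i\|\|v_i\|-\langle u_i,v_i\rangle=\tfrac12\epsilon^2\omega_i^2+O(\epsilon^4).$$
The left side of (3.2) minus its right side is the first expression minus $r_i$ times the second. It equals $\epsilon^2Q_0(\theta)+O(\epsilon^4)<0$. Now apply Lemma 3.1. ∎

**Corollary 3.1.** Consider the cyclic system $y_i=x_{i+1}$, with indices modulo $m$. It is subcritical exactly in the following two cases:

(i) $a_i\le2$ for all $i$;

(ii) one $a_j$ exceeds $2$, all the others are less than $2$, and $(a_j-2)\sum_{i\ne j}(2-a_i)^{-1}\le1$.

For $m=2$ this is (1.3).

**Proof.** Here $4mQ_0=\sum_i(2-a_i)\omega_i^2$, and $\omega$ ranges over the vectors with sum zero. The form is nonnegative in case (i).

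Let $a_j>2$. If $a_k\ge2$ for some $k\ne j$, a nonzero $\omega$ supported on $\{j,k\}$ makes the form negative. Otherwise, by the Cauchy–Schwarz inequality, its minimum subject to $\omega_j=1$ is
$$2-a_j+\Big(\sum_{i\ne j}(2-a_i)^{-1}\Big)^{-1}.\qquad∎$$

For symmetric stochastic $W$ and $a_i\equiv a$, diagonalizing (3.3) gives the threshold $a\le4/(1-\lambda_{\min}(W))$.

Now let $(W,a)$ be subcritical. We construct a nonexpansive substitute for $G$, using reflections as in Peaceman–Rachford splitting [15]. Equip $\mathcal H^m\times\mathcal H^m$ with the Hilbert norm
$$\|(s,y)\|_*^2=\sum_i\big(d_i\|s_i\|^2+e_i\|y_i\|^2\big).$$
Given $\mathbf z=(s,y)$, compute $s_i'=2T_is_i-s_i$ and $z_i=N_iy_i$. Solve the linear system
$$2x_i^+-c_i(Wx^+)_i=s_i'+r_iz_i,\qquad i=1,\dots,m,\tag{3.5}$$
which has a fixed scalar $m\times m$ matrix, and set
$$\mathcal G\mathbf z=(s^+,y^+):=(2x^+-s',\ Wx^+).$$
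Thus $\mathcal G$ evaluates each $T_i$ and each $B_i$ once. We also write
$$Ts=(T_is_i)_i,\qquad\mathcal Jx=\big(((I-\eta_iB_i)(Wx)_i)_i,\ Wx\big).$$

**Algorithm 3.1.**

**Initialization:** Choose $\bar x\in\mathcal H^m$ and put $\mathbf z_0=\mathcal J\bar x$.

**Iterative Steps:** Given $\mathbf z_n=(s^n,y^n)$, output $x^n=Ts^n$ and compute
$$\mathbf z_{n+1}=\tfrac1{n+2}\mathbf z_0+\tfrac{n+1}{n+2}\mathcal G\mathbf z_n.$$

**Lemma 3.3.** If $(W,a)$ is subcritical, then $\mathcal G$ is well defined and nonexpansive, and $\mathrm{Fix}(\mathcal G)=\mathcal J(\mathrm{Sol})$. There is $K=K(W,a)$ such that every $\mathbf z=(s,y)$ satisfies
$$\|y-WTs\|+\max_i\|s_i-(I-\eta_iB_i)y_i\|+\mathrm{res}(Ts)\le K\|\mathbf z-\mathcal G\mathbf z\|_*.\tag{3.6}$$

**Proof.** If $x\in\mathbf R^m$ and $2x_i=c_i(Wx)_i$ for all $i$, then $0\le Q(x,0)\le-4\sum_id_ix_i^2$. Hence $x=0$, and (3.5) is uniquely solvable.

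By (3.5), $s_i^+=c_iy_i^++r_iz_i$. Also, $\|s_i'\|^2-\|s_i^+\|^2=4\langle x_i^+,x_i^+-s_i^+\rangle$. Therefore
$$\|(s',z)\|_*^2-\|(s^+,y^+)\|_*^2=Q(x^+,z)\ge0$$
for arbitrary $(s',z)$. So the linear map $(s',z)\mapsto(s^+,y^+)$ has norm at most one. The map $(s,y)\mapsto(s',z)$ is nonexpansive in each coordinate. Their composition $\mathcal G$ is nonexpansive.

Next,
$$x^+-Ts=\tfrac12(s^+-s),\qquad y-WTs=y-y^++W(x^+-Ts),$$
$$s_i-(I-\eta_iB_i)y_i=s_i-s_i^++c_i(y_i^+-y_i).$$
These identities bound the first two terms of (3.6). The bound on the third follows because $T_i$ and $I-\eta_iB_i$ are Lipschitzian.

If $\mathbf z$ is a fixed point, (3.6) gives $Ts\in\mathrm{Sol}$ and $\mathbf z=\mathcal J(Ts)$. Conversely, let $x\in\mathrm{Sol}$ and $(s,y)=\mathcal Jx$. Then $Ts=x$, and $x^+=x$ solves (3.5). Hence $\mathcal G(s,y)=(s,y)$. ∎

**Theorem 3.1.** Let $(W,a)$ be subcritical. For every instance of (1.4):

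(i) $\mathrm{Sol}$ is closed and convex, and it is nonempty if $C$ is bounded.

(ii) If $\mathrm{Sol}\ne\emptyset$, the outputs of Algorithm 3.1 converge strongly to a solution, and
$$\mathrm{res}(x^n)\le\frac{K(W,a)\,\mathrm{dist}(\bar x,\mathrm{Sol})}{n+1}.$$

**Proof.** (i) We pass to the product space, as is done for cycles of projections in [1]. Put $M_ix=x_i-(I-\eta_iB_i)(Wx)_i$, and define on $C^m$
$$\Theta(x,x')=\sum_id_i\big[\eta_i\Theta_i(x_i,x_i')+\langle M_ix,x_i'-x_i\rangle\big].$$
Apply (3.1) to $x-x'$ and $z_i=N_i(Wx)_i-N_i(Wx')_i$. The terms with $e_i$ are nonpositive, so
$$\sum_id_i\langle M_ix-M_ix',x_i-x_i'\rangle\ge0.$$
Thus $\Theta$ satisfies (H2), and it inherits (H1), (H3) and (H4). Varying one coordinate of $x'$ at a time shows that $\Theta(x,\cdot)\ge0$ exactly when $x\in\mathrm{Sol}$. Apply Lemmas 2.1 and 2.2 to the resolvent of $\Theta$.

(ii) This follows from Lemmas 2.3 and 3.3, since $T$ is nonexpansive and the Lipschitz constant of $\mathcal J$ is bounded in terms of $(W,a)$. ∎

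**Remark 3.1.** For stochastic $W$, the dimension-free order $1/n$ is optimal among deterministic methods. Take $C=\mathcal H$, $\Theta_i=0$, and $B_i=0$ for $i\ge2$. Every $p\in\mathrm{Fix}(N_1)$ gives the solution $(p,\dots,p)$. Averaging the residuals with the weights $\pi_i$ gives $\mathrm{res}(x)\ge\pi_1r_1\|(I-N_1)(Wx)_1\|$. So the $\Omega(1/n)$ lower bound of Park and Ryu [17] on the fixed point residual of a nonexpansive mapping after $n$ evaluations applies.

We turn to the bilevel problem, under the following conditions.

(C1) The GEPS (1.1) satisfies $\eta_1/\rho_1+\eta_2/\rho_2\le4$.

(C2) $F:\mathcal H\to\mathcal H$ is Lipschitzian and $\mu$-strongly monotone.

(C3) $\Gamma$ is closed and convex, and $\Omega=\Gamma\cap\mathrm{Fix}(G)\ne\emptyset$.

(C4) The mappings $U_n:\mathcal H\to\mathcal H$ satisfy $\|U_np-p^*\|\le\|p-p^*\|$ for all $p\in\mathcal H$ and $p^*\in\Gamma$. Moreover, if $n_j\to\infty$, $p_j\rightharpoonup\bar p$, and $\|p_j-p^*\|^2-\|U_{n_j}p_j-p^*\|^2\to0$ for some $p^*\in\Gamma$, then $U_{n_j}p_j-p_j\to0$ and $\bar p\in\Gamma$.

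(C5) $\sigma_n>0$, $\sigma_n\to0$, $\sum\sigma_n=\infty$, and $0\le\varepsilon_n=o(\sigma_n)$.

The set $\mathrm{Fix}(G)$ is closed by continuity and convex by Theorem 3.1. Hence $\mathrm{VI}(\Omega,F)$ consists of one point $p^*$. We scale the weights so that $e_2=1$. The last coordinate $y_2$ of the fixed points of $\mathcal G$ runs through $\mathrm{Fix}(G)$.

**Algorithm 3.2.**

**Initialization:** Choose $\mathbf z_0,\mathbf z_1,\mathbf w_0\in\mathcal H^4$.

**Iterative Steps:** For $n\ge1$:

*Step 1.* Put $\mathbf w_n=\mathbf z_n+\alpha_n(\mathbf z_n-\mathbf z_{n-1})+\beta_n(\mathbf w_{n-1}-\mathbf z_{n-1})$, choosing $\alpha_n,\beta_n$ so that each added term has norm at most $\varepsilon_n$.

*Step 2.* Compute $\mathbf p_n=\frac12(\mathbf w_n+\mathcal G\mathbf w_n)$, and let $p_n$ be its last coordinate.

*Step 3.* Compute $q_n=U_np_n$.

*Step 4.* Obtain $\mathbf z_{n+1}$ from $\mathbf p_n$ by replacing the last coordinate with $q_n-\sigma_nFq_n$.

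**Theorem 3.2.** Under (C1)–(C5), $\mathbf z_n$ converges strongly, and its last coordinate converges to $p^*$.

**Proof.** Let $\mathbf z^*\in\mathrm{Fix}(\mathcal G)$ have last coordinate $p^*$. Put $\Lambda_n=\|\mathbf z_n-\mathbf z^*\|_*^2$ and
$$\Delta_n=\tfrac14\|\mathbf w_n-\mathcal G\mathbf w_n\|_*^2+\big(\|p_n-p^*\|^2-\|q_n-p^*\|^2\big).$$
Both summands are nonnegative.

*Step 1.* Since $F$ acts on one coordinate only, we first show that this coordinate controls the others. By (3.6), the relations
$$s_2=(I-\eta_2B_2)y_2,\qquad y_1=T_2s_2,\qquad s_1=(I-\eta_1B_1)y_1$$
hold at any $\mathbf z$ up to errors of size $K\|\mathbf z-\mathcal G\mathbf z\|_*$. They hold exactly at $\mathbf z^*$. Thus
$$\|\mathbf z-\mathbf z^*\|_*\le K\big(\|y_2-p^*\|+\|\mathbf z-\mathcal G\mathbf z\|_*\big).$$
The last coordinate of $\mathbf w_n$ is within $\sqrt{\Delta_n}$ of $p_n$, and $\|p_n-p^*\|^2\le\|q_n-p^*\|^2+\Delta_n$. So there is $\kappa>0$ with
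$$2\kappa\|\mathbf w_n-\mathbf z^*\|_*^2\le\mu\big(\|q_n-p^*\|^2+\Delta_n\big).\tag{3.7}$$

*Step 2.* We derive a recursion for $\Lambda_n$. Nonexpansiveness of $\mathcal G$ and the parallelogram law give
$$\Lambda_{n+1}\le\|\mathbf w_n-\mathbf z^*\|_*^2-\Delta_n-2\sigma_n\langle Fq_n,q_n-p^*\rangle+\sigma_n^2\|Fq_n\|^2.$$
For large $n$, (C2) bounds the sum of the last two terms by
$$-\mu\sigma_n\|q_n-p^*\|^2-2\sigma_n\langle Fp^*,q_n-p^*\rangle+2\sigma_n^2\|Fp^*\|^2.$$
Young's inequality and $\|\mathbf w_n-\mathbf z_n\|_*\le2\varepsilon_n$ give $\|\mathbf w_n-\mathbf z^*\|_*^2\le(1+\kappa\sigma_n)\Lambda_n+o(\sigma_n)$. Using (3.7) and $\mu\sigma_n\le\frac12$, we obtain for large $n$
$$\Lambda_{n+1}\le(1-\kappa\sigma_n)\Lambda_n+\sigma_nt_n,\qquad t_n=-2\langle Fp^*,q_n-p^*\rangle-\frac{\Delta_n}{2\sigma_n}+o(1).$$
The $o(1)$ term does not depend on the iterates. Since $\|q_n-p^*\|\le\sqrt{\Lambda_n}+2\varepsilon_n$, we have $t_n\le\frac\kappa2\Lambda_n+K$. Hence $\Lambda_n$ is bounded.

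*Step 3.* We claim that $\limsup t_n\le0$. Otherwise $t_n\ge t>0$ along a subsequence, and there $\Delta_n=O(\sigma_n)\to0$. Pass to a further subsequence on which $\mathbf w_n$ converges weakly. Its limit is a fixed point of $\mathcal G$ by Lemma 2.2, so $p_n\rightharpoonup\bar p\in\mathrm{Fix}(G)$. By (C4), $q_n\rightharpoonup\bar p\in\Gamma$. Then $t\le-2\langle Fp^*,\bar p-p^*\rangle\le0$, a contradiction.

Lemma 2.4 now gives $\Lambda_n\to0$. ∎

**Remark 3.2.** Theorem 3.2 covers the problem of [4]. Let $\Gamma$ be the intersection of the pseudomonotone VIP and SCFPP solution sets in [4]. Let $F$ be the upper-level mapping, denoted there by $\alpha F-f$. Let $U_n$ be the passage $p_n\mapsto z_n$ in Steps 2–5 of [4, Algorithm 3.1], where in the stepsize bound [4, (3.3)] each index uses its own demimetric constant.

The inequalities [4, (3.9) and (3.19)] give the first part of (C4). They also show that every substep tends to zero when the decrease in squared distance does. The proof of [4, Lemma 3.5] then places the weak limit in $\Gamma$. So the restriction $\eta_i<2\rho_i$ is replaced by (1.3), and the implicit step (1.2) by an explicit one.

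We now treat the supercritical case. The idea is to adjust an expanding family until the system transmits one vector $\xi$ without loss, while the $N_i$ remain strict contractions. This leaves room for an arbitrary small Lipschitzian perturbation.

**Lemma 3.4.** Let $(W,a)$ be supercritical. There exist an expanding family $u_i\in\mathbf R^\ell$ with support $J=\{i:u_i\ne0\}$, an index $k\in J$, symmetric matrices $E_i$ with $\|E_i\|<1$, and numbers $\gamma_i\ge0$ with the following two properties.

(a) The matrix
$$V_{ij}=\frac{w_{ij}\langle u_i,(c_iI+r_iE_i)u_j\rangle}{(1+\gamma_i)\|u_i\|^2}\qquad(i,j\in J)$$
has row sums one.

(b) There is $\kappa>0$ such that every family $(\zeta_i)_{i\in J}$ in a Hilbert space with $\zeta_k=0$ satisfies
$$\max_i\langle\zeta_i,\zeta_i-(V\zeta)_i\rangle\ge\kappa\max_i\|\zeta_i\|^2.$$

If $W$ is stochastic, one can take $\ell=2$, all $\gamma_i=0$, and $u_k,v_k$ linearly independent.

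**Proof.** For an expanding family and $i\in J$, (3.2) forces $v_i\ne0$. Let $S_i$ be a symmetric orthogonal matrix exchanging the unit vectors in the directions of $u_i$ and $v_i$. We take $E_i=t_iS_i$ with $0<t_i<1$. Then (a) means
$$(1+\gamma_i)\|u_i\|^2=c_i\langle u_i,v_i\rangle+r_it_i\|u_i\|\|v_i\|.\tag{3.8}$$
Outside $J$, put $E_i=0$ and $\gamma_i=0$.

Property (b) involves at most $m$ vectors. By homogeneity and compactness, it suffices to exclude a nonzero family $\zeta$ in $\mathbf R^m$ with
$$\zeta_k=0,\qquad\|\zeta_i\|^2\le\langle\zeta_i,(V\zeta)_i\rangle\quad(i\in J).\tag{3.9}$$

*Case 1: general $W$.* Choose an expanding family with the smallest possible support, and any $k\in J$. For $t_i$ close to one, (3.8) defines $\gamma_i>0$. Suppose that $\zeta\ne0$ satisfies (3.9). Put $u_i'=u_i\otimes\zeta_i$ on $J$, $u_i'=0$ elsewhere, and $v_i'=\sum_jw_{ij}u_j'$. Whenever $u_i'\ne0$,
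$$\begin{aligned}c_i\langle u_i',v_i'\rangle+r_i\|u_i'\|\|v_i'\|&\ge\langle u_i',(c_iI+r_iE_i)v_i'\rangle\\&=(1+\gamma_i)\|u_i\|^2\langle\zeta_i,(V\zeta)_i\rangle>\|u_i'\|^2.\end{aligned}$$
So $u'$ is expanding with smaller support, a contradiction.

*Case 2: stochastic $W$.* Use the family (3.4), and choose $k$ with $\omega_k\ne0$. Then $\det(u_k,v_k)\ne0$ for small $\epsilon$. Put $\gamma_i=0$ and define $t_i$ by (3.8). By (3.2), $t_i<1$.

As $\epsilon\to0$, all $u_i$ and $v_i$ tend to $(1,0)$. Hence $t_i\to1$ and $(c_iI+r_iE_i)u_i\to(1,0)$, so $V\to W$. For small $\epsilon$, therefore, $V$ is stochastic with the same zero pattern as $W$.

Now (3.9) gives $\|\zeta_i\|\le\sum_jV_{ij}\|\zeta_j\|$ for all $i$. By irreducibility, the largest of these norms is attained at every index. Since $\zeta_k=0$, we get $\zeta=0$. ∎

**Theorem 3.3.** Let $(W,a)$ be supercritical. Let $D$ be a nonempty bounded closed convex subset of a Hilbert space $X$, and let $L>0$. There exist a Hilbert space $\mathcal H$, a bounded set $C$, bifunctions $\Theta_i$, an affine map $\iota:X\to\mathcal H^m$ that multiplies distances by a positive constant, and constants $\delta\in(0,1]$ and $K$ with the following property.

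For every $L$-Lipschitzian $\Phi:X\to X$ with $\|\Phi(0)\|\le L$, there are strongly monotone $\rho_i$-ism mappings $B_i$ such that:

(i) $\mathrm{Sol}=\iota(\mathrm{VI}(D,\Phi))$;

(ii) whenever $\mathrm{res}(x)\le1$, some $\xi\in D$ satisfies
$$\|x-\iota\xi\|+\|\xi-P_D(\xi-\delta\Phi\xi)\|\le K\,\mathrm{res}(x);$$

(iii) only one $B_i$ depends on $\Phi$, and evaluating it requires one value of $\Phi$.

The space $\mathcal H$ is finite-dimensional if $X$ is. If $W$ is stochastic, all $\Theta_i$ can be taken to be zero.

**Proof.** *Step 1. The instance.* Take the data of Lemma 3.4, and let $\mathbf e_i$ be the unit vectors of $\mathbf R^m$. We place $m$ sets on different faces of one set, as in the Cayley embedding of polytopes:
$$\mathcal H=\mathbf R^m\oplus X^\ell,\qquad C_i=\{\mathbf e_i\}\times(u_i\otimes D),\qquad C=\mathrm{conv}\bigcup_iC_i.$$
The $C_i$ are convex and weakly compact, so $C$ is closed and bounded. Put
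$$\iota\xi=\big((\mathbf e_i,u_i\otimes\xi)\big)_i,\qquad\eta_i\Theta_i\big((\lambda,Z),(\lambda',Z')\big)=\gamma_i\langle Z,Z'-Z\rangle.$$

Choose $\nu\in\mathbf R^\ell$ with $r_k\langle u_k,\nu\rangle=(1+\gamma_k)\|u_k\|^2$. Put $\tilde v=v_k/\|v_k\|^2$ and $\Psi(Z)=\nu\otimes\Phi(\tilde v\cdot Z)$. For (i) and (ii) we use only bounds on $\Psi(0)$ and on the Lipschitz constant of $\Psi$, together with
$$\Psi(v_k\otimes\xi)=\nu\otimes\Phi\xi.\tag{3.10}$$

Fix $\delta\in(0,1]$ so small that $E_k-\delta\Psi$ is a strict contraction for every admissible $\Phi$. For a constant $M$ chosen below, define
$$N_i(\lambda,Z)=\Big(\frac M{r_i}\mathbf e_i,\ E_iZ\Big)\quad(i\ne k),\qquad N_k(\lambda,Z)=\Big(\frac M{r_k}\mathbf e_k,\ E_kZ-\delta\Psi(Z)\Big).$$
These are strict contractions. Hence $B_i=(I-N_i)/(2\rho_i)$ is $\rho_i$-ism and strongly monotone, and (iii) holds.

*Step 2. The $i$th equation selects the $i$th face.* Suppose that each $x_j$ is within distance one of $C$. Then
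$$(I-\eta_iB_i)(Wx)_i=(\lambda+M\mathbf e_i,Z),$$
where $\lambda$ and $Z$ are bounded independently of $M$, $x$ and $\Phi$. We claim that, for $M$ large,
$$(\mathcal Sx)_i=(\mathbf e_i,\bar Z),\qquad\bar Z=u_i\otimes P_D\Big(\frac{u_i\cdot Z}{(1+\gamma_i)\|u_i\|^2}\Big),\tag{3.11}$$
with $\bar Z=0$ for $i\notin J$. By Lemma 2.1, we must check that
$$\langle\mathbf e_i-\lambda-M\mathbf e_i,\lambda'-\mathbf e_i\rangle+\langle(1+\gamma_i)\bar Z-Z,Z'-\bar Z\rangle\ge0\qquad\forall(\lambda',Z')\in C.$$
The left side is affine in $(\lambda',Z')$, so it suffices to check each $C_j$. On $C_i$ the inequality is the characterization of $P_D$, or is trivial if $i\notin J$. On $C_j$ with $j\ne i$, the left side is $M$ plus a bounded quantity. We fix $M$ accordingly.

By (3.10), (3.11) and Lemma 3.4(a), $\mathcal S$ leaves all components of $\iota\xi$ unchanged except the $k$th, for $\xi\in D$. In that component it replaces $\xi$ by $P_D(\xi-\delta\Phi\xi)$. Thus
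$$\mathrm{res}(\iota\xi)=\|u_k\|\,\|\xi-P_D(\xi-\delta\Phi\xi)\|\qquad(\xi\in D).\tag{3.12}$$

*Step 3. Every approximate solution is close to $\iota(D)$.* Let $\varepsilon=\mathrm{res}(x)\le1$. Then each $x_i$ is within distance one of $C$. By Step 2,
$$\hat x:=\mathcal Sx=\big((\mathbf e_i,u_i\otimes\xi_i)\big)_i\qquad\text{with }\xi_i\in D.$$
Since $\mathcal S$ is Lipschitzian, $\mathrm{res}(\hat x)\le K\varepsilon$. Applying (3.11) to $\hat x$ gives
$$\|\xi_i-P_D((V\xi)_i)\|\le K\varepsilon\qquad(i\in J\setminus\{k\}).$$

For $i\in J$ put $\zeta_i=\xi_i-\xi_k$. Put $\zeta_i'=P_D((V\xi)_i)-\xi_k$ for $i\ne k$, and $\zeta_k'=0$. Then $\|\zeta-\zeta'\|\le K\varepsilon$ in the maximum norm. Since $\xi_k\in D$ and $V$ has row sums one, the characterization of $P_D$ gives $\langle\zeta_i',\zeta_i'-(V\zeta)_i\rangle\le0$. Lemma 3.4(b) now yields
$$\kappa\|\zeta'\|^2\le\max_i\langle\zeta_i',(V(\zeta-\zeta'))_i\rangle\le K\varepsilon\|\zeta'\|.$$

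Consequently $\|\zeta\|\le K\varepsilon$, so $\|x-\iota\xi_k\|\le K\varepsilon$ and $\mathrm{res}(\iota\xi_k)\le K\varepsilon$. With (3.12) this proves (ii). The case $\varepsilon=0$ and (3.12) prove (i). ∎

**Theorem 3.4.** Let $(W,a)$ be supercritical. The following statements hold for instances with bounded $C$ and strongly monotone $B_i$. If $W$ is stochastic, they hold with $\Theta_i=0$.

(i) Some finite-dimensional instance has exactly two solutions.

(ii) Every closed subset of the unit ball of $\ell^2$, including the empty set, is affinely similar to the solution set of an instance.

(iii) There are $\varepsilon_*>0$ and a family of uniquely solvable infinite-dimensional instances, with common $C$ and $\Theta_i$, on which no finite number of evaluations suffices. Precisely, for every $n$ and every randomized method making at most $n$ evaluations, the infimum over the family of the probability of returning $x$ with $\mathrm{res}(x)\le\varepsilon_*$ is zero.

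(iv) No deterministic method generates a sequence converging weakly to the solution on every uniquely solvable infinite-dimensional instance.

**Proof.** (i) Apply Theorem 3.3 with $D=[0,1]$ and $\Phi\xi=-\xi$. Here $\mathrm{VI}(D,\Phi)=\{0,1\}$.

For the other parts, let $D$ be the unit ball of $\ell^2$ and let $(b_j)$ be an orthonormal basis. Take $h$ from Lemma 2.5, with $\|\xi-h\xi\|\ge\epsilon_0>0$. For a $36$-Lipschitzian $\varphi:D\to[0,1]$, put
$$\Phi\xi=\varphi(P_D\xi)\,\big(P_D\xi-h(P_D\xi)\big).$$
Theorem 3.3 applies to all these $\Phi$ with a single $L$. Each evaluation made by a method reveals at most one value of $\varphi$. For $\xi\in D$, the point $\xi-\delta\Phi\xi$ lies on the segment from $\xi$ to $h\xi$, and hence in $D$. Therefore
$$\|\xi-P_D(\xi-\delta\Phi\xi)\|\ge\delta\epsilon_0\varphi(\xi),\qquad\mathrm{Sol}=\iota(\varphi^{-1}(0)).\tag{3.13}$$

(ii) For a closed set $Y\subset D$, take $\varphi=\min\{1,\mathrm{dist}(\cdot,Y)\}$, with $\varphi\equiv1$ if $Y=\emptyset$.

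(iii) Take $\varphi_j=\min\{1,2\|\cdot-b_j\|\}$. The sets $\{\varphi_j<1\}$ are pairwise disjoint. By Theorem 3.3(ii) and (3.13), for small $\varepsilon_*$ any point with residual at most $\varepsilon_*$ in instance $j$ lies in the ball of radius $K\varepsilon_*$ about $\iota b_j$. Fix $\varepsilon_*$ so small that these balls are pairwise disjoint too.

Run the method with the answers given by $\varphi\equiv1$. Let $\mathcal E_j$ be the event that it queries $\varphi$ in $\{\varphi_j<1\}$ or returns a point of the $j$th ball. At most $n+1$ of these events occur together, so $\sum_j\Pr(\mathcal E_j)\le n+1$. Outside $\mathcal E_j$, the run on instance $j$ is identical and fails. Hence the success probability tends to zero as $j\to\infty$.

(iv) For a finite sequence $s=(s_1,\dots,s_n)$ of positive integers, $n\ge1$, put
$$o_s=\sum_{l=1}^n10^{-l}b_{s_l},\qquad\beta_s(\xi)=9\min\big\{10^{-n},\ (2\cdot10^{-n}-4\|\xi-o_s\|)_+\big\}.$$
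The support $O_s$ of $\beta_s$ is the ball of radius $10^{-n}/2$ about $o_s$. The balls of the children of $s$ are pairwise disjoint, as are those of the sequences of length one. The balls of the children lie within distance $0.15\cdot10^{-n}$ of $o_s$, and $\beta_s$ equals $9\cdot10^{-n}$ up to distance $0.25\cdot10^{-n}$.

So the $\beta_s$ are $36$-Lipschitzian and vary on pairwise disjoint shells. Every finite sum of distinct $\beta_s$ is then $36$-Lipschitzian, and so is every pointwise limit of such sums. For a tree $\mathcal T$ of sequences, it follows that
$$\varphi_{\mathcal T}=1-\sum_{s\in\mathcal T}\beta_s$$
is $36$-Lipschitzian with values in $[0,1]$. Since $\sum_{n\ge1}9\cdot10^{-n}=1$, its zeros are exactly the limits of $o_s$ along the infinite branches of $\mathcal T$. Such a zero satisfies $\langle\xi,b_1\rangle\ge\frac1{10}$ if $s_1=1$, and $\langle\xi,b_1\rangle\le\frac1{90}$ otherwise. Let $\chi$ be a continuous linear functional on $\mathcal H^m$ with $\chi(\iota\xi)=\langle\xi,b_1\rangle$.

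We build $\mathcal T$ while the method runs, starting from the single node $(1)$. Queries are answered using the current finite tree. After each query and each new iterate, we add one node $s$ whose ball $O_s$ contains no point queried so far. Such a node is available at the first level and among the children of any node, because there are infinitely many disjoint balls to choose from. Adding it changes no earlier answer.

The nodes are added in alternating phases:

- In an odd phase, extend the branch that starts at $(1)$, until a new iterate has $\chi>\frac1{20}$.
- In an even phase, start a branch at a new first-level node and extend it, until a new iterate has $\chi<\frac1{40}$.

The resulting run is the run of the method on the final tree. If some phase never ends, that tree has exactly one infinite branch. The method then either produces only finitely many iterates, or keeps $\chi$ away from its value at the unique solution. If all phases end, the branch starting at $(1)$ is the only infinite one, and $\chi$ oscillates along the iterates. In both cases the method fails on a uniquely solvable instance. ∎

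Theorems 3.1 and 3.4 together give the classification.

**Corollary 3.2.** For an irreducible real matrix $W$ and fixed $\rho_i,\eta_i>0$, the following are equivalent:

(a) $(W,a)$ is subcritical.

(b) Every instance has a convex solution set.

(c) Every instance with bounded $C$ has a solution.

(d) Some deterministic method converges strongly to a solution on every solvable instance.

(e) For every $\varepsilon>0$, some method reaches residual $\varepsilon$ on all solvable instances with bounded $C$, using a number of evaluations bounded in terms of $\varepsilon$ and $\mathrm{diam}\,C$.

For stochastic $W$, the equivalences remain true if only instances with $\Theta_i=0$ are admitted. For the GEPS (1.1), each statement is equivalent to (1.3).

**Remark 3.3.** Condition (C1) in Theorem 3.2 cannot be weakened by changing to another deterministic method. Take $\Gamma=C$ and a uniquely solvable GEPS. The bilevel solution is then $x_1$, and strong convergence to it gives strong convergence to $x_2=T_2(I-\eta_2B_2)x_1$ as well. If $a_1+a_2>4$, Theorem 3.4(iv) shows that no deterministic method achieves this on all such instances.

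## 4. Viability and Performability

The threshold also governs problems given by finitely many rational numbers.

**Theorem 4.1.** Fix a rational irreducible stochastic matrix $W$ and rational $\rho_i,\eta_i>0$. Consider computing an exact solution of (1.4) when $\Theta_i=0$, $C$ is a nonempty polytope given by rational inequalities, and the $B_i$ are rational affine $\rho_i$-ism mappings.

(i) If (3.3) holds, the problem is solvable in polynomial time.

(ii) Otherwise it is PPAD-hard, even when every $B_i$ is the gradient of a strongly convex quadratic function.

**Proof.** (i) By the proof of Theorem 3.1 with $d_i=\pi_i$, the system is a solvable VIP for a rational monotone affine map $x\mapsto Hx+b$ on a polytope $\{x:Ax\le f\}$. Minimize the convex quadratic $\langle Hx+b,x\rangle+\langle f,\lambda\rangle$ subject to
$$Ax\le f,\qquad\lambda\ge0,\qquad Hx+b+A^\top\lambda=0.$$
On this set the objective equals $\langle\lambda,f-Ax\rangle\ge0$. So its minimizers are the Karush–Kuhn–Tucker pairs of the VIP. Rational convex quadratic programs can be solved exactly in polynomial time [12].

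(ii) Finding a symmetric Nash equilibrium of a symmetric bimatrix game is PPAD-hard [7, 16]. Let $R$ be the rational $n\times n$ cost matrix, shifted so that all entries are at least $2$. Take $D=[0,1]^n$ and $\Phi\xi=R\xi-\mathbf 1$.

A solution of this VIP has no coordinate equal to one, because the corresponding coordinate of $\Phi\xi$ would be positive. Hence
$$\xi\ge0,\qquad R\xi\ge\mathbf 1,\qquad\langle\xi,R\xi-\mathbf 1\rangle=0.$$
So $\xi\ne0$, and $\xi/\sum_l\xi_l$ is a symmetric equilibrium. It remains to carry out the construction of Theorem 3.3 in polynomial time and with gradient mappings.

In (3.4), take $\theta$, $\psi$ and $\epsilon$ rational. Replace each $E_i$ by a nearby rational symmetric matrix satisfying the same rational linear equation $\langle u_i,(c_iI+r_iE_i)v_i\rangle=\|u_i\|^2$. Then still $\|E_i\|<1$, and $V$ remains stochastic and irreducible. So the conclusions of Lemma 3.4 persist. These data do not depend on the game.

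Since $u_k$ and $v_k$ are independent, we can choose $\nu$ rational and orthogonal to $v_k$. Use
$$\Psi(Z)=\nu\otimes\Phi(\tilde v\cdot Z)+\tilde v\otimes R^\top(\nu\cdot Z).$$
This is the gradient of $Z\mapsto\langle\nu\cdot Z,\Phi(\tilde v\cdot Z)\rangle$, and it satisfies (3.10). Thus every $B_i$ is the gradient of a strongly convex quadratic. The bounds in Steps 1 and 2 of that proof allow $\delta$ and $M$ of polynomial bit length.

Finally, $C$ consists of the points $(\lambda,\sum_i\lambda_iu_i\otimes\xi_i)$ with $\lambda$ in the simplex and $\xi_i\in[0,1]^n$. For fixed $\lambda$, this condition separates over the $n$ coordinates of $X$. So $C$ is described by $n$ copies of the inequalities of one fixed rational polytope in $\mathbf R^{m+2}$. Theorem 3.3(i) completes the reduction. ∎

For the GEPS (1.1), the mapping $\mathcal G$ has a short formula. Compute
$$h_i=2T_is_i-s_i+r_iy_i-\eta_iB_iy_i,\qquad x_1^+=\frac{2h_1+c_1h_2}{4-c_1c_2},\qquad x_2^+=\frac{2h_2+c_2h_1}{4-c_1c_2}.$$
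Then
$$\mathcal G(s_1,s_2,y_1,y_2)=\big(s_1+2(x_1^+-T_1s_1),\ s_2+2(x_2^+-T_2s_2),\ x_2^+,\ x_1^+\big).$$
The next example shows that the standard schemes based on $G$ do not cover the range (1.3).

**Example 1.** Let $\mathcal H=C=\mathbf C$, regarded as the real plane. Put
$$\eta_1=3,\qquad\eta_2=1,\qquad B_1x=\frac{x}{1+2\mathrm i},\qquad B_2x=\frac{x}{1-3\mathrm i},$$
and let $\eta_j\Theta_j(x,z)=\langle\frac{\mathrm i}3x,z-x\rangle$ for $j=1,2$. Both $B_j$ are $1$-ism, so $a_1+a_2=4$. Both resolvents are multiplication by $(1+\mathrm i/3)^{-1}$. Hence $G$ is multiplication by
$$g=\frac{2+6\mathrm i}5\cdot\frac{9-3\mathrm i}{10}\cdot\Big(1+\frac{\mathrm i}3\Big)^{-2}=\frac{648+189\,\mathrm i}{625},$$
and $\mathrm{Fix}(G)=\{0\}$. Since $\mathrm{Re}\,g>1$, every relaxation $(1-t)I+tG$ with $t>0$ moves each nonzero point farther from the solution.

Now run [4, Algorithm 3.1] without inertia and with $\lambda_n=\frac23$. In the notation of [4], take $A=0$, $S_i=I$, $f=0$ and $\alpha F=I$. The rule becomes
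$$x_{n+1}=(1-\sigma_n)\frac2{3-g}\,x_n,\qquad|3-g|^2=\frac{2466}{625}<4.$$
As $\sigma_n\to0$, we get $|x_n|\to\infty$ from every nonzero starting point. Algorithms 3.1 and 3.2 converge on the same data, by Theorems 3.1 and 3.2.

## 5. Conclusions

In Hilbert spaces, the GEPS is tractable for all admissible data exactly when $\eta_1/\rho_1+\eta_2/\rho_2\le4$. For systems with an irreducible coupling matrix, the matrix inequality (3.1) plays the same role. Up to and including the threshold, the nonexpansive mapping $\mathcal G$ replaces $G$ with the same number of resolvent and operator evaluations. For (1.1) it yields an explicit strongly convergent rule for the bilevel problem of [4].

Beyond the threshold, the systems contain all Lipschitzian VIPs on bounded closed convex sets. The negative results are worst-case statements for given coefficients, so a particular supercritical instance with more structure may still be easy.
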